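\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\VCR}{V^{\rm CR}}
\newcommand{\VDG}{V^{\rm DG}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}

\title[Boundary stabilization for nonconforming elasticity]{Boundary
stabilization of Crouzeix--Raviart and related discretizations of linear
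elasticity equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Crouzeix--Raviart space does not satisfy Korn's inequality. For elasticity
with traction boundary conditions it is usually stabilized by penalizing the
jumps across all interior faces. We show that these penalties can be avoided.
We take the matrix of the gradient form used for pure displacement problems, and
change only entries that couple nearby faces of the traction boundary. The
resulting symmetric method is uniformly coercive and free of locking. This holds
on Lipschitz polytopes in any dimension $d\ge2$, for a large enough boundary
parameter and for sufficiently fine shape-regular meshes, under a grading
condition that admits quasi-uniform and algebraically graded meshes. It also
holds for the analogous method on polytopal meshes with such a simplicial
submesh. On arbitrary shape-regular simplicial meshes, a variant with large
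enough penalties in a boundary layer is stable with constants independent of the
domain. Finally, on the uniform mesh of a square, the number of rows with an
enlarged stencil is of optimal order among stable symmetric schemes that pass
the patch test.
\end{abstract}

\maketitle

\section{Introduction}

A low order finite element space for linear elasticity has to be large enough to
avoid volume locking and small enough to satisfy Korn's inequality. The
Crouzeix--Raviart space, with one displacement vector per face, meets the first
requirement and fails the second \cite{Falk}. For the pure displacement problem
this does no harm. The energy can then be written with the full gradient in
place of the strain, and the resulting scheme is stable and free of locking
\cite{BS,DL}. If tractions are prescribed on part of the boundary, however, the
gradient form imposes the wrong natural boundary condition.

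The known remedies act throughout the domain. One may project the rotation on
macroelements \cite{Falk}, use a space with vertex unknowns \cite{KS,DK}, or
penalize the jumps across all interior faces \cite{HL}. The last choice rests on
the Korn inequalities of \cite{Brenner,MW}, whose jump terms are shown to be
minimal, in a refined form, in \cite{HLX}. It enlarges the stencil from $5$ to
as many as $13$ faces on triangles, and from $7$ to as many as $25$ on
tetrahedra. The lowest order hybrid high-order and weak Galerkin methods of
\cite{BDG,LW} also add couplings between neighboring cells, and
\cite[\S4.4]{BDG} shows that the usual cellwise stabilization cannot replace
them.

The same distinction between boundary conditions shapes the work of Ayuso de
Dios, Georgiev, Kraus and Zikatanov \cite{AGKZ}, which is our starting point.
Following \cite{AZ}, they split the piecewise linear discontinuous space into
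the Crouzeix--Raviart space and a complement $\calZ$. In the pure displacement
case they pass to a form that penalizes only the mean values of the jumps, and
for this form the splitting is orthogonal. They point out that this route is
closed for mixed and traction problems, and there they keep the full jump
penalty.

We show that the route can be reopened by a modification confined to the
traction boundary $\Gamma_N$. We add to the gradient form a sparse symmetric
form in the unknowns on $\Gamma_N$. It consists of a first order term, which
restores the correct traction, and a penalty on second differences along
$\Gamma_N$. No row belonging to an interior face is changed. The method is
uniformly coercive (Theorem~\ref{th:stab}) and satisfies optimal order error
estimates for the displacement gradient and the stress, with constants
independent of the Lam\'e parameters (Theorem~\ref{th:err}). These results cover
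simplicial and polytopal meshes. They require a sufficiently large penalty
parameter and a sufficiently fine shape-regular mesh satisfying the grading
condition \eqref{G}. Under the same assumptions, the interior penalty form of
\cite{AGKZ} is spectrally equivalent to a form that penalizes only mean jumps in
the interior and is exactly block diagonal (Corollary~\ref{co:dg}). To our
knowledge, this is the first method for traction problems with one vector per
face that is consistent and uniformly stable without additional couplings in the
interior.

Two further results complete the picture. On arbitrary shape-regular simplicial
meshes it suffices to penalize the interior jumps within a fixed number of
element diameters from $\Gamma_N$, and the constants then do not depend on the
domain at all (Theorem~\ref{th:layer}). In the other direction, on the uniform
mesh of a square, every stable symmetric scheme that passes the patch test has
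at least $c/h$ rows with an enlarged stencil (Theorem~\ref{th:lower}). Our
methods attain this order.

The strain energy and the gradient energy differ by a null Lagrangian, whose
integral is a boundary term involving the tangential G\"unter derivative
\cite{Kupradze}. This fact is classical, and Arnold and Falk \cite{AF} used it
to remove the symmetry constraint from mixed methods. What is new here is the
stability of its discrete counterpart. The boundary term is indefinite and as
large as the volume term, so it cannot be treated as a perturbation. We compare
a discrete field with the solution of a Lam\'e system that has the same boundary
values. An exact identity then reduces the possible loss of coercivity to the
oscillation of that solution on the cells, and this is small away from the
boundary. The auxiliary tools are standard: a conforming lifting that preserves
face means, used in the error analysis as in \cite{VZ}, and De Giorgi's
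averaging over cut-off functions. We do not compute the parameter thresholds,
and we do not construct a solver for the Crouzeix--Raviart block.

The method is defined in \S\ref{s:method}, and its stability is proved in
\S\ref{s:stab}. The error estimate and the space decomposition follow in
\S\ref{s:conv}. General meshes are treated in \S\ref{s:layer} and lower bounds
in \S\ref{s:lower}. Appendix~\ref{s:app} collects some elementary facts about
the meshes.

\section{Nonconforming methods for linear elasticity equations}\label{s:method}

\subsection{Linear elasticity: Problem formulation and notation}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected polytope whose boundary
is locally a Lipschitz graph. We write $\partial\Omega=\Gamma_N\cup\Gamma_D$.
Both parts are finite unions of closed $(d-1)$-simplices, their relative
interiors are disjoint, and $\Gamma_N\neq\emptyset$. We fix a finite family
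$\mathcal S$ of $(d-1)$-simplices with union $\Gamma_N$. The $L^2$ inner product
and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, with a subscript for the domain
when needed.

Let $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\}$. If $\Gamma_D=\emptyset$
we remove the rigid motions, by requiring that $\int_\Omega\nabla v$ be
symmetric and identifying fields that differ by a constant. The same convention
applies to the discrete spaces. Korn's inequality
$\|\nabla v\|\le C\|\eps(v)\|$ holds on $V$, where $\eps(v)$ is the symmetric
part of $\nabla v=(\partial_jv_i)_{ij}$.

Let $\mu>0$, $\lambda\ge0$, $f\in L^2(\Omega)^d$ and $g\in L^2(\Gamma_N)^d$. The
displacement $u\in V$ solves
\begin{equation}\label{pde}
a(u,v):=2\mu(\eps(u),\eps(v))+\lambda(\dv u,\dv v)
=\calF(v):=(f,v)+(g,v)_{\Gamma_N}\qquad\forall\,v\in V.
\end{equation}
If $\Gamma_D=\emptyset$ we assume that $\calF$ vanishes on rigid motions. The
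stress is $\sigma=2\mu\eps(u)+\lambda(\dv u)\,\mathrm{Id}$.

For matrix fields $G$ and $H$ we set
\[
Q(G,H)=\int(G:H+\tr G\tr H),\qquad N(G,H)=\int(G:H^T-\tr G\tr H).
\]
For any bilinear form we abbreviate $Q(G)=Q(G,G)$. Since
$Q(\nabla v)+N(\nabla v)=2\|\eps(v)\|^2$,
\begin{equation}\label{split}
a(u,v)=\mu Q(\nabla u,\nabla v)+\lambda(\dv u,\dv v)+\mu N(\nabla u,\nabla v).
\end{equation}
The first two terms are the \emph{gradient form}. For smooth $u$, the matrix
field $(\nabla u)^T-(\dv u)\,\mathrm{Id}$ is divergence free. Its normal
component on a hyperplane with unit normal $n$ is the G\"unter derivative
\[
Mu=(\nabla_\Gamma u)^Tn-(\tr\nabla_\Gamma u)\,n,\qquad
\nabla_\Gamma u=\nabla u\,(\mathrm{Id}-n\otimes n),
\]
which contains only tangential derivatives. Integrating by parts element by
element, we obtain for continuous piecewise polynomial fields $u,v\in V$
\begin{equation}\label{gunter}
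N(\nabla u,\nabla v)=(Mu,v)_{\Gamma_N}.
\end{equation}

\subsection{Preliminaries and notation}\label{ss:prelim}
\mbox{}

\noindent{\bf Domain partitioning.}
Let $\Th$ be a conforming shape-regular partition of $\Omega$ into closed
simplices $T$ that resolves $\Gamma_N$ and $\Gamma_D$. Its faces are denoted by
$E$. We write $h_X$ for the diameter of a set $X$, and $h=\max_Th_T$.

The simplices are grouped into \emph{cells} $K$. Each cell is a union of at most
$m_0$ simplices, connected through faces. The faces $E$ on the cell boundaries
are grouped into flat \emph{cell faces} $F$. Each $F$ is either shared by two
cells, or belongs to one cell and lies in $\Gamma_N$ or in $\Gamma_D$, and the
outward normal $n_{K,F}$ is constant on it. The main example is the
\emph{simplicial case}, in which the cells are the simplices themselves. We
denote by $\Pi$ the $L^2$ projection onto cellwise constants.

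\noindent{\bf Grading.}
In \S\S\ref{s:method}--\ref{s:conv} we assume that, for a fixed nondecreasing
function $\Phi\ge1$ and all $t\ge0$,
\begin{equation}\label{G}\tag{G}
\dist(T,T')\le t\,h_T\quad\Longrightarrow\quad h_T\le\Phi(t)\,h_{T'} .
\end{equation}
Then also $h_{T'}\le\Phi(t)h_T$, as one sees by exchanging $T$ and $T'$ when
$h_{T'}>h_T$. The condition holds for quasi-uniform and algebraically graded
meshes (see \S\ref{ss:graded}), but not for geometric grading. For $t\ge1$ we
set
\[
t'=t\,\Phi(4t),\qquad
\varrho_t(x)=\min_{T'\in\Th}\big(t'h_{T'}+\tfrac14\dist(x,T')\big).
\]
Distinguishing whether or not $\dist(x,T')\ge4th_T$, we find that
\begin{equation}\label{rho}
\varrho_t\text{ is $\tfrac14$-Lipschitz},\qquad
t\,h_T\le\varrho_t\le t'h_T\quad\text{on each }T.
\end{equation}

\noindent{\bf Discrete space.}
The space $V_h$ consists of the families $v=(v_F)$ of vectors in $\R^d$, one per
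cell face, with $v_F=0$ on $\Gamma_D$. On a cell $K$, let $p_Kv$ be the affine
field determined by
\[
\nabla p_Kv=\frac1{|K|}\sum_{F\subset\partial K}|F|\,v_F\otimes n_{K,F},\qquad
\int_{\partial K}p_Kv=\sum_{F\subset\partial K}|F|\,v_F .
\]
We write $pv$ for the resulting piecewise affine field, and $\nabla_hv$,
$\eps_h(v)$, $\dv_hv$ for its cellwise derivatives. With $m_F$ the barycenter of
$F$, we define
\[
s(v)=\sum_K\sum_{F\subset\partial K}h_K^{d-2}|v_F-p_Kv(m_F)|^2,\qquad
|v|_{1,h}^2=\|\nabla_hv\|^2+s(v).
\]
Here and below a quadratic form also defines the associated symmetric bilinear
form. These are the usual ingredients of lowest order nonconforming virtual
element and hybrid methods \cite{ALM,BDG}. In the simplicial case $s=0$, and we
identify $V_h$, through $p$, with the Crouzeix--Raviart space $\VCR$.

For $\xi\in V$, let $I\xi\in V_h$ be the family of its face means. By the
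divergence theorem,
\begin{equation}\label{commute}
\nabla_hI\xi=\Pi\nabla\xi .
\end{equation}

\subsection{Derivation of the method}
To use \eqref{gunter} we need a continuous trace. For every vertex $x$ of $\Th$
in $\Gamma_N\setminus\Gamma_D$ we choose weights $c_{xF}$, attached to cell faces
$F\subset\Gamma_N$, such that
\begin{equation}\label{weights}
\sum_Fc_{xF}=1,\quad\sum_Fc_{xF}\,m_F=x,\quad\sum_F|c_{xF}|\le c_*,\quad
c_{xF}=0\ \text{ if }\dist(x,F)>c_*h_x .
\end{equation}
Here $h_x$ is the diameter of a simplex containing $x$. For small $h$ such
weights exist with $c_*$ independent of $h$ (see \S\ref{ss:weights}). In the
plane one may interpolate linearly between edge midpoints, and extrapolate at
corners.

Let $Av$ be the continuous piecewise affine field on $\partial\Omega$ that
vanishes on $\Gamma_D$ and has the values $\sum_Fc_{xF}v_F$ at the remaining
vertices. Let $Dv$ be the piecewise constant field on $\Gamma_N$ that equals
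$v_F-|F|^{-1}\int_FAv$ on $F$. We define
\begin{align}
b(u,v)&=(MAu,Av)_{\Gamma_N}+(MAu,Dv)_{\Gamma_N}+(MAv,Du)_{\Gamma_N},\label{defb}\\
r(v)&=\sum_{E\subset\Gamma_N}h_E^{d-2}\,\big|Dv|_E\big|^2
+\sum_{E\sim E'}h_E^{d}\,\big|\nabla_\Gamma Av|_E-\nabla_\Gamma Av|_{E'}\big|^2 .
\label{defr}
\end{align}
The last sum runs over the ordered pairs of coplanar faces in $\Gamma_N$ that
share a $(d-2)$-simplex. Both forms involve only the unknowns on $\Gamma_N$, and
couple each of them to a bounded number of others.

Given a parameter $\gamma\ge1$, the method reads: find $u_h\in V_h$ such that
\begin{equation}\label{method}
a_h(u_h,v)=\calF_h(v):=(f,pv)+\sum_{F\subset\Gamma_N}(g,v_F)_F
\qquad\forall\,v\in V_h,
\end{equation}
where
\begin{equation}\label{defah}
a_h(u,v)=\mu Q(\nabla_hu,\nabla_hv)+\lambda(\dv_hu,\dv_hv)+\mu s(u,v)
+\mu\,b(u,v)+\gamma\mu\,r(u,v).
\end{equation}

In \S\S\ref{s:method}--\ref{s:conv}, the constants $c$, $C$ and those hidden in
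$\lesssim$ and $\simeq$ depend only on $\Omega$, $\Gamma_N$, the shape
regularity, $m_0$, $\Phi$ and $c_*$, unless we indicate otherwise.

\subsection{A conforming lifting}
The following operator is needed only in the analysis. Let $\tilde v$ be the
continuous piecewise affine field on $\Th$ that has trace $Av$ and takes, at each
interior vertex $x$, the value $p_Kv(x)$ for a fixed cell $K\ni x$. Let
$\varphi_E$ be the product of the hat functions of the vertices of $E$, scaled
to have mean one on $E$. We set
\begin{equation}\label{defR}
Rv=\tilde v+v^b,\qquad
v^b=\sum_F\Big(v_F-\frac1{|F|}\int_F\tilde v\Big)\sum_{E\subset F}\varphi_E .
\end{equation}

\begin{lemma}\label{le:lift}
For $u,v\in V_h$ we have $Rv\in V$ and
\[
IRv=v,\qquad\Pi\nabla Rv=\nabla_hv,\qquad b(u,v)=N(\nabla Ru,\nabla Rv).
\]
In particular, $a_h$ is symmetric.
\end{lemma}

\begin{proof}
The field $Rv$ vanishes on $\Gamma_D$. The first identity holds because
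$\varphi_E$ vanishes on all faces other than $E$, and the second then follows
from \eqref{commute}. On a face $E\subset\Gamma_N$, the vector $MAu$ is constant
and $v^b=\varphi_EDv$. By \eqref{gunter}, the terms
$N(\nabla\tilde u,\nabla\tilde v)$, $N(\nabla\tilde u,\nabla v^b)$ and
$N(\nabla\tilde v,\nabla u^b)$ are therefore the three terms in \eqref{defb}.
The remaining term $N(\nabla u^b,\nabla v^b)$ is a combination of the components
of the integrals $\int_E\varphi_E\nabla_\Gamma\varphi_E$, which vanish.
\end{proof}

If $\Gamma_D=\emptyset$ and $\ell$ is affine, then $RI\ell=\ell$ and
$s(I\ell)=r(I\ell)=0$. Hence $a_h(I\ell,v)=a(\ell,Rv)$, so the method passes the
patch test and rigid motions carry no energy.

The next lemma is proved by scaling in \S\ref{ss:local}. There we also define
patches $\omega_K\supset K$, which have diameter $\lesssim h_K$ and bounded
overlap. We put
\[
\osc(\nabla\xi)^2=\sum_K\min_{G\in\R^{d\times d}}\|\nabla\xi-G\|_{\omega_K}^2 .
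\]

\begin{lemma}\label{le:local}
For $v\in V_h$ and $\xi\in V$,
\begin{gather}
\|\nabla Rv\|^2+r(v)\lesssim|v|_{1,h}^2,\qquad
|I\xi|_{1,h}\lesssim\|\nabla\xi\|,\label{bounded}\\
\|\nabla(\xi-RI\xi)\|^2+s(I\xi)+r(I\xi)\lesssim\osc(\nabla\xi)^2.\label{approx}
\end{gather}
\end{lemma}

\section{Stability analysis}\label{s:stab}

By Lemma~\ref{le:lift} we have to bound $Q(\Pi\nabla y)+N(\nabla y)$ from below,
where $y=Rv$. Without $\Pi$ this would equal $2\|\eps(y)\|^2$. The projection,
however, decreases the positive term and leaves the indefinite one unchanged.

\subsection{An identity for cell averages}
Let $U$ be a bounded open set with $\Omega\subset U\subset\R^d\setminus\Gamma_N$.
In this section we only need $U=\Omega$; a larger set is used in
\S\ref{s:layer}. Extended by zero, a field $y\in V$ belongs to $H^1(U)^d$. Let
$w$ be the solution of
\begin{equation}\label{defw}
w\in y+H^1_0(U)^d,\qquad Q(\nabla w,\nabla\phi)=0\quad\forall\,\phi\in H^1_0(U)^d .
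\end{equation}
In this subsection all integrals are over $U$, and $\Pi$ acts as the identity
outside $\Omega$. We write $\delta(x)=\dist(x,\partial U)$. Given $L\ge1$, a cell
$K$ is called \emph{far} if $\dist(K,\partial U)\ge Lh_K$, and \emph{near}
otherwise.

\begin{lemma}\label{le:identity}
We have
\begin{equation}\label{identity}
Q(\Pi\nabla y)+N(\nabla y)
=Q(\Pi\nabla y-\nabla w)+2\|\eps(w)\|^2
-2Q\big((1-\Pi)\nabla y,(1-\Pi)\nabla w\big).
\end{equation}
Moreover, with $C$ depending only on $d$, $m_0$ and the shape regularity,
\begin{equation}\label{far}
\sum_{K\ \rm far}\|(1-\Pi)\nabla w\|_K^2\le CL^{-2}\|\eps(w)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(U)^d$, the field $(\nabla\phi)^T-(\dv\phi)\,\mathrm{Id}$
is divergence free and compactly supported. By density,
$N(\nabla\phi,\nabla\xi)=0$ for all $\phi\in H^1_0(U)^d$ and $\xi\in H^1(U)^d$.
Hence
\[
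N(\nabla y)=N(\nabla w)=2\|\eps(w)\|^2-Q(\nabla w).
\]
The projection $\Pi$ is $Q$-orthogonal, and $Q(\nabla y,\nabla w)=Q(\nabla w)$ by
\eqref{defw}. Therefore
\[
Q(\Pi\nabla y,\nabla w)=Q(\nabla w)-Q\big((1-\Pi)\nabla y,(1-\Pi)\nabla w\big).
\]
We insert this in
$Q(\Pi\nabla y)=Q(\Pi\nabla y-\nabla w)+2Q(\Pi\nabla y,\nabla w)-Q(\nabla w)$ and
add $N(\nabla y)$. This gives \eqref{identity}.

Equation \eqref{defw} means $\Delta w+\nabla\dv w=0$. Thus $\dv w$ is harmonic,
and the components of $w$ and $\eps(w)$ are biharmonic. We have
$\partial_j\partial_kw_i=\partial_j\eps_{ik}+\partial_k\eps_{ij}-\partial_i\eps_{jk}$,
so the interior gradient estimate for biharmonic functions gives
\[
\delta(x)^2|\nabla^2w(x)|^2\le C_d\,\delta(x)^{-d}\,\|\eps(w)\|^2_{B(x,\delta(x)/2)} .
\]
If $x'\in B(x,\delta(x)/2)$, then $|x-x'|\le\delta(x')$ and
$\delta(x)\ge\frac23\delta(x')$. Fubini's theorem now yields
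$\|\delta\nabla^2w\|\le C_d\|\eps(w)\|$. On a far cell, Poincar\'e's inequality
gives $\|(1-\Pi)\nabla w\|_K\le CL^{-1}\|\delta\nabla^2w\|_K$, and \eqref{far}
follows.
\end{proof}

\subsection{Estimates near the boundary}
We now take $U=\Omega$ and $y=Rv$, and write
\[
|y|_\Gamma^2=\sum_{E\subset\Gamma_N}h_E\|\nabla_\Gamma y\|_E^2 .
\]
The first lemma says that $w$ has little energy on the near cells unless its
trace oscillates on the scale of the mesh. The second says that $r$ detects such
oscillations.

\begin{lemma}\label{le:near}
For all $L\ge1$ and $\eta>0$ there are $C_{L,\eta}$ and $h_0>0$ such that, for
$h\le h_0$ and all $v\in V_h$,
\[
\sum_{K\ \rm near}\|\nabla w\|_K^2\le\eta\|\nabla w\|^2+C_{L,\eta}|y|_\Gamma^2 .
\]
\end{lemma}

\begin{proof}
Choose $t_1\simeq L$ such that $\delta\le t_1h_T$ on every simplex $T$ of a near
cell. Put $t_{j+1}=2t_j'$ and $\varrho^j=\varrho_{t_j}$. By \eqref{rho},
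$\varrho^{j+1}\ge2\varrho^j$. For an integer $m\ge1$ define
\[
\chi_j=\min\{1,\max\{0,2-\delta/\varrho^j\}\},\qquad\psi=\frac1m\sum_{j=1}^m\chi_j .
\]
The gradients $\nabla\chi_j$ vanish almost everywhere outside the disjoint sets
$\{\varrho^j<\delta<2\varrho^j\}$, and on these sets
$|\nabla\chi_j|\le3/(2\varrho^j)\le3/\delta$. Hence $\psi=1$ on the near cells,
and
\begin{equation}\label{psi}
|\nabla\psi|\le\frac3{m\delta},\qquad
\delta\le t_{m+1}h_T\quad\text{on }T\cap\Sigma,\qquad\Sigma:=\operatorname{supp}\psi .
\end{equation}

A Lipschitz domain has a collar, that is, a bi-Lipschitz map $\Psi$ from
$\partial\Omega\times[0,\tau_0]$ onto a neighborhood of $\partial\Omega$ in
$\overline\Omega$, with $\Psi(x,0)=x$. One may take $\Psi(x,\tau)=x+\tau X(x)$
with a smooth transversal field $X$; see \cite[\S4]{HMT}. Then
$\delta(\Psi(x,\tau))\simeq\tau$. For $h$ small, depending on $L$ and $m$, the
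set $\Sigma$ lies in the part $\tau\le\tau_0/2$ of the collar. Define the
Lipschitz field $Y$ on the collar by $Y(\Psi(x,\tau))=y(x)$. Then
$\psi^2(w-Y)\in H^1_0(\Omega)^d$. Testing \eqref{defw} with this field gives
\[
Q(\psi\nabla w)=Q(\psi\nabla w,\psi\nabla Y)
-2Q\big(\psi\nabla w,(w-Y)\otimes\nabla\psi\big).
\]
By the Cauchy--Schwarz inequality and \eqref{psi},
\begin{equation}\label{cacc}
\|\psi\nabla w\|\lesssim\|\nabla Y\|_\Sigma+\frac1m\Big\|\frac{w-Y}{\delta}\Big\|_\Sigma .
\end{equation}
The one-dimensional Hardy inequality, applied to
$\tau\mapsto w(\Psi(x,\tau))-w(x)$ and integrated over $x\in\partial\Omega$,
bounds the last norm by $C\|\nabla w\|$. This constant does not depend on $L$ or
$m$.

Let $x$ lie in a boundary face $E$, and suppose that
$\Psi(x,\tau)\in T\cap\Sigma$. By \eqref{psi},
$\dist(T,E)\lesssim\tau\lesssim t_{m+1}h_T$. Condition \eqref{G} then gives
$h_T\le C_{L,m}h_E$, and hence $\tau\le C_{L,m}h_E$. Since $y=0$ on $\Gamma_D$,
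it follows that $\|\nabla Y\|_\Sigma^2\le C_{L,m}|y|_\Gamma^2$. We conclude by
taking $m$ large in \eqref{cacc}.
\end{proof}

\begin{lemma}\label{le:surface}
For every $\eta>0$ there are $C_\eta$ and $h_0>0$ such that, for $h\le h_0$ and
all $v\in V_h$,
\[
|y|_\Gamma^2\le\eta\|\nabla y\|^2+C_\eta\,r(v).
\]
\end{lemma}

\begin{proof}
Fix $S\in\mathcal S$ and $t\ge2$, and let $h$ be so small that
$\varrho_t\le h_S$ on $S$. By Vitali's lemma, $S$ is covered by balls
$B_i=B(x_i,\rho_i)$, with $x_i\in S$ and $\rho_i=\varrho_t(x_i)$, such that the
balls $B(x_i,\rho_i/5)$ are disjoint. Since $\varrho_t$ is $\frac14$-Lipschitz,
the overlap of the doubled balls $2B_i$ is bounded in terms of $d$. The set
$S_i=S\cap B_i$ is convex and contains a $(d-1)$-ball of radius $c\rho_i$.

Let $\mathcal E_i$ be the set of faces $E$ with $|E\cap S_i|>0$. By \eqref{rho},
\[
c\rho_i/t'\le h_E\le2\rho_i/t\qquad\text{for }E\in\mathcal E_i .
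\]
So these faces lie in $2B_i$, and there are at most $C_t$ of them.

Take a smooth $\theta_i\ge0$ with compact support in the relative interior of
$S_i$, such that $\int_{S_i}\theta_i=1$ and
$\theta_i+\rho_i|\nabla_\Gamma\theta_i|\lesssim\rho_i^{1-d}$. With $\bar y_i$ the
mean of $y$ on $S_i$, set
\[
q_i=\int_{S_i}\theta_i\nabla_\Gamma y
=-\int_{S_i}(y-\bar y_i)\otimes\nabla_\Gamma\theta_i .
\]
In terms of the Slobodeckij seminorm,
$\|q_i\|_{S_i}^2\lesssim\rho_i^{-2}\|y-\bar y_i\|_{S_i}^2
\lesssim\rho_i^{-1}|y|^2_{H^{1/2}(S_i)}$. Therefore
\begin{equation}\label{low}
\sum_{E\in\mathcal E_i}h_E\|q_i\|_{E\cap S_i}^2\lesssim t^{-1}|y|^2_{H^{1/2}(S_i)} .
\end{equation}

Next, $\|\nabla_\Gamma y-q_i\|_{S_i}\lesssim\|\nabla_\Gamma y-q\|_{S_i}$ for every
constant matrix $q$. We take for $q$ the value of $\nabla_\Gamma Av$ on one face
of $\mathcal E_i$. By following a generic segment in $S_i$, we can join any two
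faces of $\mathcal E_i$ by a chain of pairs $E\sim E'$ in $\mathcal E_i$. Since
$y=Av+\varphi_EDv$ on $E$, we obtain
\begin{equation}\label{high}
\sum_{E\in\mathcal E_i}h_E\|\nabla_\Gamma y-q_i\|_{E\cap S_i}^2\le C_t\,r_i(v),
\end{equation}
where $r_i(v)$ collects the terms of \eqref{defr} whose faces belong to
$\mathcal E_i$.

We sum \eqref{low} and \eqref{high} over $i$ and $S$, and use the bounded overlap
and the trace inequality $|y|_{H^{1/2}(S)}\lesssim\|\nabla y\|$. The result is
$|y|_\Gamma^2\le Ct^{-1}\|\nabla y\|^2+C_t\,r(v)$, with $C$ independent of $t$.
It remains to take $t$ large.
\end{proof}

\subsection{Coercivity}
We can now prove the main result.

\begin{theorem}\label{th:stab}
Let the meshes be as in \S\ref{ss:prelim}, and assume \eqref{G} and
\eqref{weights}. There are positive constants $h_0$, $\gamma_0$, $c$ and $C$,
depending only on $\Omega$, $\Gamma_N$, the shape regularity, $m_0$, $\Phi$ and
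$c_*$, such that for $h\le h_0$, $\gamma\ge\gamma_0$, $\mu>0$ and $\lambda\ge0$,
\[
c\,\mu|v|_{1,h}^2+\lambda\|\dv_hv\|^2\le a_h(v,v)\le
C\gamma\,\mu|v|_{1,h}^2+\lambda\|\dv_hv\|^2\qquad\forall\,v\in V_h .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{le:lift} and \eqref{bounded}.

For the lower bound let $y=Rv$, and let $w$ solve \eqref{defw} with $U=\Omega$.
Since $w$ has the same trace as $y$, and hence the same mean gradient, it belongs
to $V$. It minimizes $Q$ among the fields with this trace, so
$\|\nabla w\|\lesssim\|\nabla y\|\lesssim|v|_{1,h}$. By Korn's inequality for $w$
and the triangle inequality,
\[
Q(\nabla_hv-\nabla w)+2\|\eps(w)\|^2\ge c_1\|\nabla_hv\|^2
\]
for some $c_1\in(0,1]$. Lemmas~\ref{le:lift} and \ref{le:identity} therefore give
\begin{equation}\label{almost}
Q(\nabla_hv)+s(v)+b(v)\ge c_1|v|_{1,h}^2-C_1|v|_{1,h}\,\|(1-\Pi)\nabla w\| .
\end{equation}

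Let $\eta\in(0,1)$ and $L=\eta^{-1/2}$. We use \eqref{far} on the far cells and
Lemma~\ref{le:near} on the near cells. We then apply Lemma~\ref{le:surface} with
$\eta/C_{L,\eta}$ in place of $\eta$. For small $h$ this gives
\[
\|(1-\Pi)\nabla w\|^2\le C_2\,\eta\,|v|_{1,h}^2+C_\eta\,r(v),
\]
where $C_2$ does not depend on $\eta$. Fix $\eta$ such that
$C_1(C_2\eta)^{1/2}\le c_1/4$. By Young's inequality, the right side of
\eqref{almost} is at least $\frac12c_1|v|_{1,h}^2-C_1^2C_\eta c_1^{-1}r(v)$. The
claim follows with $\gamma_0=\max\{1,C_1^2C_\eta/c_1\}$.
\end{proof}

\begin{remark}
The term with $\lambda$ plays no part in the proof. For a heterogeneous or
anisotropic elasticity tensor $\mathcal C\ge2\mu$, one may replace it by
$((\mathcal C-2\mu)\eps_h(u),\eps_h(v))$. The form remains coercive, with the
same boundary terms and the same $\gamma_0$.
\end{remark}

\section{Convergence analysis and space decomposition}\label{s:conv}

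In this section the assumptions of Theorem~\ref{th:stab} hold, with $h\le h_0$
and $\gamma\ge\gamma_0$. The constants may also depend on $\gamma$.

\subsection{Convergence analysis}
With $g_F$ the mean of $g$ on $F$, let
\[
\mathcal D^2=\sum_Kh_K^2\|f\|_K^2+\sum_{F\subset\Gamma_N}h_F\|g-g_F\|_F^2 .
\]

\begin{theorem}\label{th:err}
Under the assumptions of this section, problem \eqref{method} has a unique
solution $u_h$. Let $\sigma_h=2\mu\eps_h(u_h)+\lambda(\dv_hu_h)\,\mathrm{Id}$.
Then, with a constant independent of $h$, $\lambda$ and $\mu$,
\[
\mu\|\nabla u-\nabla_hu_h\|+\|\sigma-\sigma_h\|\lesssim
\mathcal R:=\mu\osc(\nabla u)+\|(1-\Pi)\lambda\dv u\|+\mathcal D .
\]
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Theorem~\ref{th:stab}. Let $e=Iu-u_h$,
$v\in V_h$ and $y=Rv$. By \eqref{pde}, \eqref{split}, \eqref{commute} and
Lemma~\ref{le:lift},
\begin{align*}
a_h(e,v)={}&-\mu Q\big((1-\Pi)\nabla u,\nabla y\big)
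-\big((1-\Pi)\lambda\dv u,\dv y\big)+\mu N\big(\nabla(RIu-u),\nabla y\big)\\
&+\mu s(Iu,v)+\gamma\mu\,r(Iu,v)+(f,y-pv)
+\sum_{F\subset\Gamma_N}(g-g_F,y-v_F)_F .
\end{align*}
The field $y-p_Kv$ has mean zero on $\partial K$, and $y-v_F$ has mean zero on
$F$. By the Poincar\'e and trace inequalities, the last two terms are
$\lesssim\mathcal D\|\nabla y\|$. Lemma~\ref{le:local} now gives
\begin{equation}\label{residual}
|a_h(e,v)|\lesssim\mathcal R\,|v|_{1,h}\qquad\forall\,v\in V_h .
\end{equation}
Taking $v=e$ we get $\mu|e|_{1,h}\lesssim\mathcal R$.

Since $\Gamma_N\ne\emptyset$, the divergence maps $V$ onto $L^2(\Omega)$. Choose
$\xi\in V$ with $\dv\xi=\dv_he$ and $\|\nabla\xi\|\lesssim\|\dv_he\|$, and take
$v=I\xi$ in \eqref{residual}. By \eqref{commute} and \eqref{bounded},
\[
\lambda\|\dv_he\|^2\lesssim(\mathcal R+\mu|e|_{1,h})\,\|\dv_he\| .
\]
Thus $\lambda\|\dv_he\|\lesssim\mathcal R$. The theorem follows from
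$\nabla u-\nabla_hu_h=(1-\Pi)\nabla u+\nabla_he$.
\end{proof}

If $u\in H^{1+\alpha}(\Omega)^d$ with $0<\alpha\le1$, then
\[
\mathcal R\lesssim h^\alpha\big(\mu|\nabla u|_{H^\alpha}+|\lambda\dv u|_{H^\alpha}\big)+\mathcal D,
\]
and $\mathcal D=O(h)$ if $g$ is in $H^{1/2}$ on each flat part of $\Gamma_N$. The
parameter $\lambda$ enters only through the pressure $\lambda\dv u$, so the method
is free of locking.

\subsection{Space decomposition}
Consider the simplicial case. Let $\VDG$ be the space of discontinuous piecewise
affine vector fields, taken modulo rigid motions if $\Gamma_D=\emptyset$. We use
the usual jumps $\jump{\cdot}$ and averages $\avg{\cdot}$, both equal to the
trace on boundary faces. Let $\mathcal E$ be the set of interior and Dirichlet
faces, let $P^0$ be the mean on a face, and set
\[
j(v)=\sum_{E\in\mathcal E}h_E^{-1}\|\jump v\|_E^2,\qquad
j_0(v)=\sum_{E\in\mathcal E}h_E^{-1}\|P^0\jump v\|_E^2 .
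\]
We recall two facts from \cite[Proposition~3.1 and \S2.4]{AGKZ}. First,
$\VDG=\VCR\oplus\calZ$, where $\calZ$ consists of the fields with
$P^0\avg z=0$ on all interior and Neumann faces. Second, let
$\beta_0=d\lambda+2\mu$. For fixed penalty parameters, with $\alpha_0$ large
enough and $\alpha_1>0$, the symmetric interior penalty form $\calA$ of that
paper satisfies
\begin{equation}\label{dgnorm}
\calA(u,u)\simeq\mu\|\eps_h(u)\|^2+\lambda\|\dv_hu\|^2+\beta_0j_0(u)+\mu j(u)
\qquad\forall\,u\in\VDG .
\end{equation}
With $\hat\sigma(u)=\mu\nabla_hu+(\lambda+\mu)(\dv_hu)\,\mathrm{Id}$, we define
\begin{align*}
\calA_*(u,v)={}&(\hat\sigma(u),\nabla_hv)
-\sum_{E\in\mathcal E}\Big((\avg{\hat\sigma(u)}n_E,\jump v)_E
+(\avg{\hat\sigma(v)}n_E,\jump u)_E\Big)\\
&+\alpha_0\beta_0\,j_0(u,v)+\mu\,b(u,v)+\gamma\mu\,r(u,v),
\end{align*}
where $b$ and $r$ act on the means over the Neumann faces.

\begin{corollary}\label{co:dg}
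Under the assumptions of this section, and for fixed and sufficiently large
$\alpha_0$, we have for all $v\in\VCR$ and $z\in\calZ$
\[
\calA_*(v+z,v+z)=a_h(v,v)+\calA_*(z,z),\qquad
\calA_*(z,z)\simeq\beta_0\sum_Th_T^{-2}\|z\|_T^2 .
\]
Moreover, $\calA_*$ and $\calA$ are spectrally equivalent, uniformly in $h$,
$\lambda$ and $\mu$.
\end{corollary}

\begin{proof}
For $u\in\VDG$ and $z\in\calZ$, integration by parts gives
\[
(\hat\sigma(u),\nabla_hz)=\sum_{E\in\mathcal E}(\avg{\hat\sigma(u)}n_E,\jump z)_E .
\]
The mean jumps of $v$ and the Neumann means of $z$ vanish. Hence
$\calA_*(v,z)=0$, $\calA_*(v,v)=a_h(v,v)$, and
$\calA_*(z,z)=\alpha_0\beta_0j_0(z)-(\hat\sigma(z),\nabla_hz)$.

The values of $z$ at the barycenters of interior, Dirichlet and Neumann faces are
$\pm\frac12P^0\jump z$, $P^0\jump z$ and $0$, respectively. Therefore
$j_0(z)\simeq\sum_Th_T^{-2}\|z\|_T^2\gtrsim\|\nabla_hz\|^2+j(z)$, which proves the
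estimate on $\calZ$. Since $j_0(v+z)=j_0(z)$, the same inequality shows that the
right side of \eqref{dgnorm} at $u=v+z$ is equivalent to
\[
\mu\|\eps_h(v)\|^2+\mu j(v)+\lambda\|\dv_hv\|^2+\beta_0j_0(z).
\]
Finally, $\|\eps_h(v)\|^2+j(v)\simeq\|\nabla_hv\|^2$ on $\VCR$, by the Korn
inequality of \cite{Brenner} and the trace inequality. The equivalence now
follows from Theorem~\ref{th:stab}.
\end{proof}

\section{General shape-regular meshes}\label{s:layer}

We stay in the simplicial case, and drop both \eqref{G} and the restriction on
$h$. In this section the constants depend only on $d$, the shape regularity and,
where it occurs, $\gamma$. In particular they do not depend on the Korn constant
of $\Omega$.

For $v\in\VCR$ we now take for $\tilde v$ the nodal average of $v$, set to zero
on $\Gamma_D$, and for $Av$ its trace. Formulas \eqref{defb} and \eqref{defR}
then define a form $b^0$ and a lifting $R^0$. Lemma~\ref{le:lift} holds for them
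with the same proof. At a vertex $x$, the difference $v|_T(x)-\tilde v(x)$ is a
bounded combination of the jumps of $v$ at $x$. As in \cite{Brenner,VZ}, scaling
therefore shows that $\zeta_v:=\nabla R^0v-\nabla_hv=(1-\Pi)\nabla R^0v$
satisfies
\begin{equation}\label{zeta}
\|\zeta_v\|_T^2\lesssim\sum_{E\in\mathcal E,\ E\cap T\ne\emptyset}h_E^{-1}\|\jump v\|_E^2 .
\end{equation}

Let $\mathcal T_L=\{T\in\Th:\dist(T,\Gamma_N)<Lh_T\}$. Let $j_L$ be the part of
$j$ that comes from the Dirichlet faces and from the interior faces touching an
element of $\mathcal T_L$. The Dirichlet faces create no new couplings. We define
\[
a_h^0(u,v)=\mu Q(\nabla_hu,\nabla_hv)+\lambda(\dv_hu,\dv_hv)
+\mu\,b^0(u,v)+\gamma\mu\,j_L(u,v).
\]
For fixed $\Omega$, $\Gamma_N$ and $L$, the number of elements in $\mathcal T_L$
is bounded by a multiple of the number of Neumann faces
(Proposition~\ref{pr:count}). The same is then true of the number of additional
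matrix entries.

\begin{theorem}\label{th:layer}
There are $L_0$ and $\gamma_0$, depending only on $d$ and the shape regularity,
such that for $L\ge L_0$ and $\gamma\ge\gamma_0$,
\begin{equation}\label{equiv}
a_h^0(v,v)\simeq\mu\|\eps_h(v)\|^2+\lambda\|\dv_hv\|^2+\mu j(v)
\qquad\forall\,v\in\VCR .
\end{equation}
The solution $u_h\in\VCR$ of $a_h^0(u_h,v)=\calF(v)$, $v\in\VCR$, satisfies
\[
\mu\|\eps(u)-\eps_h(u_h)\|+\mu\,j(u_h)^{1/2}\lesssim\|(1-\Pi)\sigma\|+\mathcal D .
\]
\end{theorem}

\begin{proof}
Since $\zeta_v$ has mean zero on each element,
$b^0(u,v)=N(\nabla_hu,\nabla_hv)+N(\zeta_u,\zeta_v)$. Hence
\begin{equation}\label{hidden}
a_h^0(u,v)=2\mu(\eps_h(u),\eps_h(v))+\lambda(\dv_hu,\dv_hv)
+\mu N(\zeta_u,\zeta_v)+\gamma\mu\,j_L(u,v),
\end{equation}
and \eqref{zeta} gives the upper bound in \eqref{equiv}.

For the lower bound we apply Lemma~\ref{le:identity}, which does not use
\eqref{G}, with $y=R^0v$ and $U=B\setminus\Gamma_N$. Here $B$ is a ball so large
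that $\delta=\dist(\cdot,\Gamma_N)$ in $\Omega$. The near elements are those of
$\mathcal T_L$. On them we use Korn's inequality on a simplex,
\begin{equation}\label{localkorn}
\|(1-\Pi)\nabla w\|_T\lesssim\|\eps(w)\|_T .
\end{equation}
Together with \eqref{far} and \eqref{zeta}, this gives
\[
|Q(\zeta_v,(1-\Pi)\nabla w)|\lesssim\big(L^{-2}j(v)+j_L(v)\big)^{1/2}\|\eps(w)\|_U .
\]
By \eqref{identity} and Young's inequality,
\[
Q(\nabla_hv)+b^0(v)\ge\|\nabla_hv-\nabla w\|_\Omega^2+\|\eps(w)\|_\Omega^2
-CL^{-2}j(v)-Cj_L(v).
\]
On an interior face, $\jump v=\jump{v-w}$ has mean zero. The trace and Poincar\'e
inequalities on the two adjacent elements therefore give
\[
j(v)\lesssim\|\nabla_hv-\nabla w\|_\Omega^2+j_L(v).
\]
Moreover $\|\eps_h(v)\|\le\|\nabla_hv-\nabla w\|_\Omega+\|\eps(w)\|_\Omega$.
Taking $L$ and $\gamma$ large, we obtain \eqref{equiv}.

For the error estimate, let $e=Iu-u_h$. By \eqref{hidden}, \eqref{commute} and
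\eqref{pde},
\[
a_h^0(e,v)=-((1-\Pi)\sigma,\zeta_v)+\mu N(\zeta_{Iu},\zeta_v)
+\gamma\mu\,j_L(Iu,v)+\calF(R^0v-v).
\]
All face means of $R^0v-v$ vanish, so the last term is
$\lesssim\mathcal D\|\zeta_v\|$. By the trace inequality, and by
\eqref{localkorn} applied to $u-Iu$,
\[
\mu\,j(Iu)^{1/2}\lesssim\mu\|(1-\Pi)\nabla u\|
\lesssim\mu\|(1-\Pi)\eps(u)\|\le\|(1-\Pi)\sigma\| .
\]
Thus $|a_h^0(e,v)|\lesssim(\|(1-\Pi)\sigma\|+\mathcal D)\,j(v)^{1/2}$. We take
$v=e$, and conclude with \eqref{equiv} and the triangle inequality.
\end{proof}

Formula \eqref{hidden} explains why there is no conflict with the sharpness
results of \cite{HLX}. The stabilization $N(\zeta_u,\zeta_v)$ depends on all the
jumps. It is indefinite, however, and its couplings between different interior
elements cancel.

\section{Lower bounds}\label{s:lower}

We show that the change of the volume term and the additional couplings are both
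needed. In this section $\Omega$, $\lambda$ and $\mu$ are fixed, the meshes are
simplicial, shape-regular and quasi-uniform, and rigid motions are not factored
out. Let
\[
a^\eps(u,v)=2\mu(\eps_h(u),\eps_h(v))+\lambda(\dv_hu,\dv_hv),
\]
and let $V_0\subset\VCR$ consist of the fields with mean zero on all boundary
faces. Given $c_0>0$, we call a symmetric form $\tilde a$ on $\VCR$
\emph{stable} if $\tilde a(v,v)\ge c_0\|\nabla_hv\|^2$ on $V_0$.

The next proof starts from a dimension count, as in \cite{Falk}. It is related in
spirit to the counting of soft modes in isostatic networks \cite{WNW}.

\begin{proposition}\label{pr:rank}
There are $c,h_0>0$, depending on $c_0$ but not on $\tilde a$, such that for
$h\le h_0$ every stable form satisfies
$\operatorname{rank}(\tilde a-a^\eps)\ge c\,h^{-d}$.
\end{proposition}

\begin{proof}
Let $k$ be this rank, $n$ the number of elements and $n_\partial$ the number of
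boundary faces. The space $X$ of piecewise constant symmetric matrix fields has
dimension $d(d+1)n/2$, and $\dim V_0=\dim X-dn_\partial/2$. Let $W$ be the
intersection of $V_0$ with the kernel of $\tilde a-a^\eps$. On $W$ we have
$\|\nabla_hv\|\le C\|\eps_h(v)\|$. Hence $\eps_h$ is injective on $W$, and
$\eps_h(W)$ has codimension at most $k+dn_\partial/2$ in $X$.

Fix a nonzero smooth divergence free symmetric matrix field supported in the unit
ball. An example is the field whose only nonzero entries are
$\tau_{11}=\partial_2^2\phi$, $\tau_{22}=\partial_1^2\phi$ and
$\tau_{12}=\tau_{21}=-\partial_1\partial_2\phi$, with a bump function $\phi$.
For $t\ge1$ and small $h$, place scaled copies of it in at least $c(th)^{-d}$
disjoint balls of radius $th$ in $\Omega$. Every $\tau$ in their span satisfies
\[
\|(1-\Pi)\tau\|\le Ch\|\nabla\tau\|\le Ct^{-1}\|\tau\| ,
\]
and hence $\|\tau\|\le2\|\Pi\tau\|$ for large $t$.

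Suppose that the number of balls exceeds $k+dn_\partial/2$. Then
$\Pi\tau=\eps_h(v)\ne0$ for some $\tau$ in the span and some $v\in W$. With
$y=R^0v$ we have $(\tau,\nabla y)=0$ and
$\|\nabla y\|\le C\|\nabla_hv\|\le C\|\eps_h(v)\|$. Therefore
\[
\|\eps_h(v)\|^2=(\Pi\tau,\nabla y)=-((1-\Pi)\tau,\nabla y)\le Ct^{-1}\|\eps_h(v)\|^2 .
\]
This is impossible once $t$ is fixed large enough. Thus
$k\ge c(th)^{-d}-Ch^{1-d}$.
\end{proof}

Each face contributes a bounded rank to a jump penalty. A jump stabilization of
the strain form $a^\eps$ must therefore act on a fixed fraction of all faces, even
for the pure displacement problem. In particular, the equivalence in
\cite[Lemma~2.2]{AGKZ} has to be read for the gradient form, which is the one used
in its derivation.

Now let $\Omega=(0,1)^2$ and $\Gamma_N=\partial\Omega$, and let $\Th$ consist of
$m\times m$ equal squares cut by parallel diagonals. We say that $\tilde a$
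\emph{passes the patch test} if $\tilde a(\ell,v)=a^\eps(\ell,v)$ for all affine
$\ell$ and all $v\in\VCR$. An edge $E$ is \emph{exceptional} if $\tilde a$ couples
it to an edge that does not share a triangle with $E$.

\begin{theorem}\label{th:lower}
On this mesh, for large $m$, every stable symmetric form that passes the patch
test has at least $cm$ exceptional edges, with $c>0$ depending only on $c_0$,
$\lambda$ and $\mu$.
\end{theorem}

\begin{proof}
Let $B_{x,x'}=B_{x',x}^T$ be the $2\times2$ blocks of the matrix of
$\tilde a-a^\eps$, indexed by edge midpoints. By the patch test, every block row
annihilates the affine fields.

The midpoints that share a triangle with the midpoint $x$ of an interior edge are
$x\pm e_1$ and $x\pm e_2$, with linearly independent vectors $e_1,e_2$ depending
on the edge. If the edge is not exceptional, testing with affine fields that
vanish at $x$ gives $B_{x,x+e_i}=B_{x,x-e_i}$ for $i=1,2$. A boundary midpoint has
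only the neighbors $x+e_1$ and $x+e_2$. If its edge is not exceptional, the same
test gives $B_{x,x+e_i}=0$.

The segments between neighboring midpoints form straight lines that end at
boundary midpoints. Each line contains at most $2m+1$ midpoints, and each midpoint
lies on two lines. On a line without exceptional edges all blocks between
consecutive midpoints vanish, by induction from one end. If both lines through $x$
are of this kind, then the off-diagonal blocks of row $x$ vanish. So does the
diagonal block, because the row annihilates constants.

With $q$ exceptional edges, at most $2q(2m+1)$ block rows are therefore nonzero,
and $\operatorname{rank}(\tilde a-a^\eps)\le4q(2m+1)$. The claim follows from
Proposition~\ref{pr:rank}.
\end{proof}

The forms $a_h$ and $a_h^0$ pass the patch test and have $O(m)$ exceptional edges,
so the order of this bound is sharp.

\appendix
\section{Auxiliary results}\label{s:app}

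\subsection{Graded meshes}\label{ss:graded}
Let $\Lambda\subset\overline\Omega$ be a nonempty set, $0<\beta\le1$ and $H>0$.
Suppose that $h_T\simeq Hd_T^{1-\beta}$, where $d_T=H^{1/\beta}+\dist(T,\Lambda)$.
To verify \eqref{G}, let $\dist(T,T')\le th_T$ and $h_{T'}\le h_T$. If
$d_T\ge2(t+1)h_T$, then $d_{T'}\ge d_T/2$, and so $h_T\lesssim h_{T'}$. Otherwise
$d_T^\beta\lesssim(t+1)H$, and so $h_T\le C_tH^{1/\beta}\lesssim C_th_{T'}$.

\subsection{Existence of the weights}\label{ss:weights}
Let $x\in S\in\mathcal S$ and $\rho=\varrho_t(x)$. For small $h$, the set
$S\cap B(x,\rho)$ contains a regular $(d-1)$-simplex with edges of length $c\rho$,
where $c$ depends only on $S$. Each of its $d$ vertices lies in a cell face
$F\subset\Gamma_N$ that is coplanar with $S$. By \eqref{rho}, $m_F$ is within
distance $C\rho/t$ of that vertex. For a fixed large $t$, these $d$ barycenters
are the vertices of a shape-regular simplex of diameter $\simeq\rho$ in the
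hyperplane of $S$. Since $\rho\le t'h_x$, the barycentric coordinates of $x$ with
respect to this simplex satisfy \eqref{weights}.

\subsection{Proof of Lemma~\ref{le:local}}\label{ss:local}
Let $\mathcal N_K$ be the set of vertices of $\Th$ in the cells that touch $K$.
By \eqref{G} and \eqref{weights}, all cells that contain a vertex of
$\mathcal N_K$, or that are used to define $\tilde v$ there, lie within distance
$Ch_K$ of $K$. Any two points of a Lipschitz domain are joined in it by a path of
length comparable to their distance. These cells are therefore contained in a
union $\omega_K$ of cells that is connected through faces and lies within distance
$Ch_K$ of $K$. By \eqref{G}, $\omega_K$ consists of a bounded number of simplices
of size $\simeq h_K$. So the patches have bounded overlap, and the scaled
Poincar\'e and trace inequalities hold on them.

Suppose that $\ell$ is affine and that, for some $\kappa\ge0$,
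\begin{equation}\label{kappa}
|v_F-\ell(m_F)|\le\kappa\quad\text{for }F\subset\omega_K,\qquad
|\ell(x)|\le\kappa\quad\text{for }x\in\mathcal N_K\cap\Gamma_D .
\end{equation}
Off $\Gamma_D$, the vertex values of $\tilde v$ are bounded combinations of the
$v_F$ and are exact for affine fields. Hence $|\tilde v-\ell|\lesssim\kappa$ on
$\mathcal N_K$. The coefficients in \eqref{defR} that belong to the faces of $K$
obey the same bound. Let $s_K$ and $r_K$ be the parts of $s$ and $r$ that belong
to $K$ and to the faces $E\subset\partial K$. Then
\begin{equation}\label{localest}
\|\nabla(Rv-\ell)\|_K^2+s_K(v)+r_K(v)\lesssim h_K^{d-2}\kappa^2 .
\end{equation}

For two faces $F,F'$ of a cell $K'$ we have
$h_{K'}^{d-2}|v_F-v_{F'}|^2\lesssim\|\nabla_hv\|_{K'}^2+s_{K'}(v)$. Take for $\ell$
the constant value of $v$ on one face of $\omega_K$, chosen on $\Gamma_D$ if
possible. Then \eqref{kappa} holds with
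\[
h_K^{d-2}\kappa^2\lesssim\sum_{K'\subset\omega_K}\big(\|\nabla_hv\|_{K'}^2+s_{K'}(v)\big).
\]
Summing \eqref{localest} over $K$ gives the first bound in \eqref{bounded}.

For $v=I\xi$, choose $\ell$ so that $\xi-\ell$ and its gradient have mean zero on
$\omega_K$. Then
$\|\xi-\ell\|_E^2\lesssim h_K\|\nabla(\xi-\ell)\|_{\omega_K}^2$ on every face
$E\subset\omega_K$. A vertex $x\in\mathcal N_K\cap\Gamma_D$ lies in a Dirichlet
face $E\subset\omega_K$, and $|\ell(x)|^2\lesssim|E|^{-1}\|\ell-\xi\|_E^2$. So
\eqref{kappa} holds with
$h_K^{d-2}\kappa^2\lesssim\|\nabla(\xi-\ell)\|_{\omega_K}^2$, and \eqref{localest}
gives \eqref{approx}. The second bound in \eqref{bounded} follows from
\eqref{commute} and \eqref{approx}. \qed

\subsection{A bound on the cardinality of $\mathcal T_L$}

\begin{proposition}\label{pr:count}
On any shape-regular simplicial mesh, the number of elements of $\mathcal T_L$ is
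at most $C$ times the number of faces in $\Gamma_N$. The constant depends only on
$\Omega$, $\Gamma_N$, $L$ and the shape regularity.
\end{proposition}

\begin{proof}
For $T\in\mathcal T_L$, the set
$\Gamma_T=\{x\in\Gamma_N:\dist(x,T)\le(L+1)h_T\}$ has measure at least
$ch_T^{d-1}$. The continuous piecewise affine function with vertex values $h_x$ is
comparable to $h_T$ on each $T$. It has bounded gradient, so it is uniformly
Lipschitz on $\overline\Omega$. Hence $h_E\le Ch_T$ whenever a face $E$ meets
$\Gamma_T$. For fixed $x$ and $k\in\mathbb Z$, a comparison of volumes shows that
at most $C$ elements satisfy $x\in\Gamma_T$ and $2^k\le h_T<2^{k+1}$. Summing a
geometric series, we obtain
\[
\#\mathcal T_L\le C\sum_{E\subset\Gamma_N}\int_E\ \sum_{T:\,x\in\Gamma_T}h_T^{1-d}\,dx
\le C\sum_{E\subset\Gamma_N}|E|\,h_E^{1-d}\le C\,\#\{E\subset\Gamma_N\}.\qedhere
\]
\end{proof}

\end{document}
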